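# A Short Proof of the Generalization Bound for Max-Margin Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured classifier predicts many interdependent labels at once, and is judged by the fraction it gets wrong. Taskar, Guestrin and Koller bounded this error for linear classifiers on Markov networks in terms of a per-label margin on the training set. Their proof extends Zhang's covering number theory to a vector-valued function class. Later proofs by Gaussian perturbation are shorter, but typically change the classifier or the training loss. In this paper, we derive the original bound from one deterministic inequality, which describes how the per-label margin loss responds to an arbitrary change of the weights. Averaging it over a Gaussian gives the theorem. The argument needs no cover, symmetrization or union bound, and Hoeffding's inequality is the only concentration result it quotes. It also proves more: the constant is explicit, and the bound no longer depends on the number of labels.

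## 1 Introduction

In structured classification, a single input, such as a handwritten word, receives $l$ labels, each taking one of $k$ values. Although there are $k^l$ possible outputs, a classifier that scores them along the edges of a Markov network can generalize from few examples. The main theorem of Taskar, Guestrin and Koller [12, Theorem 6.1] makes this precise. It bounds the expected per-label error by a margin loss on the training set, plus a term that is only logarithmic in $l$ and $k$.

One way to obtain such results is to measure the capacity of the function class. The proof in [12] introduces a vector-valued class with one coordinate per error level, together with a metric and a notion of cover for it. It reduces these covers to Zhang's covers of linear functions [13], adapts the proof of Zhang's uniform convergence theorem, and combines the results over a sequence of margins. Cortes *et al.* [3] use Rademacher complexity and a vector contraction lemma instead. They work with clipped hinge losses, and the bound they display for pairwise networks is linear in $k$, though they remark that a refined contraction lemma removes this dependence. Mustafa *et al.* [11] obtain logarithmic dependence on $k$ by returning to Zhang's covers, at the price of a further factor of $\ln m$.

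A second way is to perturb the weights with Gaussian noise and apply the PAC-Bayes theorem [8]. Langford and Shawe-Taylor [6] and McAllester [9] developed this method for margin bounds. Bartlett *et al.* [1] and McAllester [10] carried it to structured problems, and London *et al.* [7] combined it with stability and weak dependence. The shortest structured argument we know is that of [10], restated in [5]. It uses a union bound to make the noise small on all parts of the structure at once, and it bounds the error of a randomized classifier.

In this paper, we keep the Gaussian noise but drop the requirement that it be small everywhere. We show that *every* change of the weights can be absorbed by a fixed increase in the margin, up to an error that is an average over the edges. This inequality holds for exactly the loss used in [12], and linearity of expectation controls its error term. The result is a self-contained proof, about a page long, of a stronger form of their theorem.

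## 2 Per-label margins in Markov networks

We work in the setting of [12]. An input $\mathbf{x}$ has a true labeling $\mathbf{t}(\mathbf{x})\in\{1,\dots,k\}^l$, where $k\ge2$. The $l$ labels are the nodes of a graph with a nonempty edge set $E$, and each node lies on at most $q$ edges. Every edge $(i,j)$ and pair of values $y_i,y_j$ has a feature vector $\mathbf{f}_{\mathbf{x}}(y_i,y_j)\in\mathbb{R}^n$. A weight vector $\mathbf{w}$ gives the labeling $\mathbf{y}$ the score $\mathbf{w}^\top\mathbf{f}_{\mathbf{x}}(\mathbf{y})$, where

$$\mathbf{f}_{\mathbf{x}}(\mathbf{y})=\sum_{(i,j)\in E}\mathbf{f}_{\mathbf{x}}(y_i,y_j).$$

The classifier outputs a labeling of highest score. Ties are broken by any fixed rule for choosing from the set of maximizers.

Let $\Delta(\mathbf{y})$ count the positions where $\mathbf{y}$ differs from $\mathbf{t}(\mathbf{x})$. For $\gamma\ge0$, call a labeling *reachable from* $(\mathbf{w},\gamma)$ if it is the $\arg\max$ of some function $\mathbf{v}$ satisfying

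$$|\mathbf{v}(\mathbf{y})-\mathbf{w}^\top\mathbf{f}_{\mathbf{x}}(\mathbf{y})|\le\gamma\,\Delta(\mathbf{y})\qquad\text{for all }\mathbf{y}.$$

In these terms, the *$\gamma$-margin per-label loss* of [12] is

$$\mathcal{L}^\gamma(\mathbf{w},\mathbf{x})=\max\{\Delta(\mathbf{y})/l:\ \mathbf{y}\text{ is reachable from }(\mathbf{w},\gamma)\}.$$

The case $\mathcal{L}=\mathcal{L}^0$ is the fraction of labels that the classifier gets wrong.

We write $\mathbb{E}_{\mathbf{x}}$ for expectation over a fresh example, and $\mathbb{E}_S$ for the average over a training set $S$ of $m$ i.i.d. examples. Norms are Euclidean, $a_+=\max(a,0)$, and all functions are assumed measurable.

## 3 Generalization bound

The bound balances two terms. A larger margin makes more labelings reachable, which raises the training loss. It also lets the weights tolerate more noise, which lowers the complexity term.

**Theorem 3.1** *Suppose that every edge feature satisfies $\|\mathbf{f}_{\mathbf{x}}(y_i,y_j)\|\le R$. Let $m>1$ and $0<\delta<1$. With probability at least $1-\delta$ over $S$, simultaneously for all $\mathbf{w}$ and all $\gamma>0$,*

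$$\mathbb{E}_{\mathbf{x}}\mathcal{L}(\mathbf{w},\mathbf{x})\ \le\ \mathbb{E}_S\mathcal{L}^\gamma(\mathbf{w},\mathbf{x})+\sqrt{\frac{100}{m}\left[\frac{R^2\|\mathbf{w}\|^2q^2}{\gamma^2}\,[\ln m+\ln k]+\ln\frac1\delta\right]}.$$

**Proof:** Given in Appendix A. ∎

Theorem 6.1 of [12] is the same inequality with an unspecified constant $K$ in place of $100$, and with $\ln m+\ln l+\ln q+\ln k$ in the inner bracket. Since $l,q\ge1$, it follows at once.

The proof rests on the following inequality, valid for all $\mathbf{w}$, $\mathbf{g}$ and $\gamma\ge0$ (Lemma A.2):

$$\mathcal{L}^\gamma(\mathbf{w},\mathbf{x})\ \le\ \mathcal{L}^{\gamma+3q}(\mathbf{w}+\mathbf{g},\mathbf{x})+\frac1{ql}\sum_{(i,j)\in E}\ \sum_{y_i,y_j}\big(|\mathbf{g}^\top\mathbf{f}_{\mathbf{x}}(y_i,y_j)|-1\big)_+. \tag{1}$$

A labeling with many mistakes has a large margin allowance, enough to absorb the excess noise of the entire network. A labeling with few mistakes contributes little loss in any case. We use (1) twice, to go from $\mathbf{w}$ to $\mathbf{w}+\mathbf{g}$ and back, and then average over a Gaussian $\mathbf{g}$.

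Several ingredients are borrowed. Comparing with a Gaussian perturbation at half the margin is the method of [6, 9]. Fixing the margin by rescaling the weights is also standard; see, for example, [2]. Lemma A.1 is a Gaussian case of McAllester's PAC-Bayes theorem [8], with the usual proof specialized so that the change of measure is a translation.

To our knowledge, (1) is new. In the argument of [10], one defines an event on which all the noise is small, estimates its probability by a union bound, and treats its complement separately. To reach the theorem of [12], one would still have to remove the randomness from the classifier and pass to the loss $\mathcal{L}^\gamma$. Inequality (1) replaces all of these steps. This comparison is with [10] as presented in [5]; we were not able to consult the manuscript [1].

## 4 Discussion

The per-label margin loss of [12] is stable under perturbation by its very definition. Using this stability directly makes auxiliary function classes, metrics and surrogate losses unnecessary.

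The proof also explains the term $\ln l$ in the original bound: it is the cost of approximating all edge scores at once, which an average per-label loss does not require. In [12], independence from $l$ was obtained under the condition $l=O(m)$. Theorem 3.1 needs no such condition. Because the graph enters the proof one input at a time, both the graph and $l$ may even vary with $\mathbf{x}$, with no upper limit on $l$, provided $q$, $k$ and $R$ stay fixed.

## References

[1] P. Bartlett, M. Collins, D. McAllester, and B. Taskar. Large margin methods for structured classification: Exponentiated gradient algorithms and PAC-Bayesian generalization bounds. Manuscript, 2004.

[2] F. Biggs and B. Guedj. On margins and derandomisation in PAC-Bayes. In *Proc. AISTATS*, 2022.

[3] C. Cortes, V. Kuznetsov, M. Mohri, and S. Yang. Structured prediction theory based on factor graph complexity. In *NIPS*, 2016.

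[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[5] J. Honorio and T. Jaakkola. Structured prediction: From Gaussian perturbations to linear-time principled algorithms. In *Proc. UAI*, 2016.

[6] J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. In *NIPS*, 2002.

[7] B. London, B. Huang, and L. Getoor. Stability and generalization in structured prediction. *Journal of Machine Learning Research*, 17(221):1–52, 2016.

[8] D. McAllester. PAC-Bayesian model averaging. In *Proc. COLT*, 1999.

[9] D. McAllester. Simplified PAC-Bayesian margin bounds. In *Proc. COLT*, 2003.

[10] D. McAllester. Generalization bounds and consistency for structured labeling. In *Predicting Structured Data*. MIT Press, 2007.

[11] W. Mustafa, Y. Lei, A. Ledent, and M. Kloft. Fine-grained generalization analysis of structured output prediction. In *Proc. IJCAI*, 2021.

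[12] B. Taskar, C. Guestrin, and D. Koller. Max-margin Markov networks. In *NIPS*, 2003.

[13] T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2:527–550, 2002.

## A Proof of Theorem 3.1

We use Hoeffding's inequality [4] in the following form: the average of $m$ i.i.d. variables with values in $[0,1]$ falls more than $t\ge0$ below its mean with probability at most $e^{-2mt^2}$.

### A.1 Bounded losses

**Lemma A.1 (Gaussian averaging)** *Let $h(\mathbf{u},\mathbf{x})\in[0,1]$ be a fixed loss, let $D(\mathbf{u})=\mathbb{E}_{\mathbf{x}}h(\mathbf{u},\mathbf{x})-\mathbb{E}_Sh(\mathbf{u},\mathbf{x})$, and let $\mathbf{g}$ be a standard Gaussian in $\mathbb{R}^n$, independent of $S$. With probability at least $1-\delta$ over $S$, for all $\mathbf{w}\in\mathbb{R}^n$,*

$$\mathbb{E}_{\mathbf{g}}D(\mathbf{w}+\mathbf{g})\le\sqrt{\frac{\|\mathbf{w}\|^2/2+\ln(2/\delta)}{m}}.$$

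**Proof:** For fixed $\mathbf{u}$, Hoeffding's inequality shows that $\exp(mD(\mathbf{u})_+^2)$ exceeds $s\ge1$ with probability at most $s^{-2}$. Its mean is therefore at most $1+\int_1^\infty s^{-2}ds=2$. By Fubini's theorem and Markov's inequality, $\mathbb{E}_{\mathbf{g}}\exp(mD(\mathbf{g})_+^2)\le2/\delta$ with probability at least $1-\delta$. For such an $S$ and any $\mathbf{w}$, translate the variable of integration by $\mathbf{w}$ and apply Jensen's inequality:

$$\frac2\delta\ \ge\ \mathbb{E}_{\mathbf{g}}\exp\!\Big(mD(\mathbf{w}+\mathbf{g})_+^2-\mathbf{w}^\top\mathbf{g}-\tfrac12\|\mathbf{w}\|^2\Big)\ \ge\ \exp\!\Big(m\,\mathbb{E}_{\mathbf{g}}\big[D(\mathbf{w}+\mathbf{g})_+^2\big]-\tfrac12\|\mathbf{w}\|^2\Big).$$

Take logarithms and use $\mathbb{E}D\le(\mathbb{E}[D_+^2])^{1/2}$. ∎

### A.2 Structured losses

Fix $\mathbf{x}$. Let $F_{\mathbf{x}}$ be the list of its edge features, with one entry per edge and pair of values. It has $k^2|E|\le k^2ql/2$ entries. For $\mathbf{y}'\ne\mathbf{y}$, put $d(\mathbf{y},\mathbf{y}')=\Delta(\mathbf{y})+\Delta(\mathbf{y}')\ge1$. We need two observations.

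**(a)** The labelings $\mathbf{y}$ and $\mathbf{y}'$ differ on at most $d(\mathbf{y},\mathbf{y}')$ nodes, hence on at most $q\,d(\mathbf{y},\mathbf{y}')$ edges. So $\mathbf{f}_{\mathbf{x}}(\mathbf{y}')-\mathbf{f}_{\mathbf{x}}(\mathbf{y})$ is a signed sum of at most $2q\,d(\mathbf{y},\mathbf{y}')$ entries of $F_{\mathbf{x}}$, none used twice.

**(b)** If $\mathbf{y}$ is reachable from $(\mathbf{w},\gamma)$, then $\mathbf{v}(\mathbf{y}')\le\mathbf{v}(\mathbf{y})$ gives

$$\mathbf{w}^\top\big(\mathbf{f}_{\mathbf{x}}(\mathbf{y}')-\mathbf{f}_{\mathbf{x}}(\mathbf{y})\big)\le\gamma\,d(\mathbf{y},\mathbf{y}')\qquad\text{for all }\mathbf{y}'\ne\mathbf{y}. \tag{2}$$

Conversely, if all these inequalities are strict, then $\mathbf{y}$ is reachable. Indeed, raising its score by $\gamma\Delta(\mathbf{y})$ and lowering the score of every other $\mathbf{y}'$ by $\gamma\Delta(\mathbf{y}')$ makes $\mathbf{y}$ the unique maximizer.

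**Lemma A.2 (Perturbation inequality)** *Let $\xi(\mathbf{g},\mathbf{x})=\frac1{ql}\sum_{\mathbf{f}\in F_{\mathbf{x}}}(|\mathbf{g}^\top\mathbf{f}|-1)_+$. For all vectors $\mathbf{w},\mathbf{g}$ and all $\gamma\ge0$,*

$$\mathcal{L}^\gamma(\mathbf{w},\mathbf{x})\le\mathcal{L}^{\gamma+3q}(\mathbf{w}+\mathbf{g},\mathbf{x})+\xi(\mathbf{g},\mathbf{x}).$$

**Proof:** Let $\mathbf{y}$ attain the maximum defining $\mathcal{L}^\gamma(\mathbf{w},\mathbf{x})$. If $\Delta(\mathbf{y})\le l\,\xi(\mathbf{g},\mathbf{x})$, we are done. Otherwise, by (a) and $|z|\le1+(|z|-1)_+$, every $\mathbf{y}'\ne\mathbf{y}$ satisfies

$$\mathbf{g}^\top\big(\mathbf{f}_{\mathbf{x}}(\mathbf{y}')-\mathbf{f}_{\mathbf{x}}(\mathbf{y})\big)\ \le\ 2q\,d(\mathbf{y},\mathbf{y}')+ql\,\xi(\mathbf{g},\mathbf{x})\ <\ 3q\,d(\mathbf{y},\mathbf{y}').$$

Add this to (2). By the converse in (b), $\mathbf{y}$ is reachable from $(\mathbf{w}+\mathbf{g},\gamma+3q)$. ∎

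**Proof of Theorem 3.1:** Write $B=R^2\|\mathbf{w}\|^2q^2\gamma^{-2}\ln(mk)$. If $2qR\|\mathbf{w}\|<\gamma$, then (a) and (b) make every labeling reachable, so $\mathcal{L}^\gamma=1$ and the bound holds for every $S$. We therefore need only consider $B\ge\frac14\ln(mk)>\frac13$.

Multiplying the features and $R$ by $c>0$ while dividing $\mathbf{w}$ by $c$ changes neither $B$ nor the losses. The same is true of multiplying both $\mathbf{w}$ and $\gamma$ by $c$. So it suffices to prove the bound, simultaneously for all $\mathbf{w}$, when

$$R^{-2}=4\ln(mk)\quad\text{and}\quad\gamma=6q,\qquad\text{in which case}\quad\|\mathbf{w}\|^2/2=72B.$$

Let $\mathbf{g}$ be a standard Gaussian. Each $\mathbf{g}^\top\mathbf{f}$ with $\mathbf{f}\in F_{\mathbf{x}}$ is a centered normal variable of variance at most $R^2\le1$. Hence, for every $\mathbf{x}$,

$$\mathbb{E}_{\mathbf{g}}\,\xi(\mathbf{g},\mathbf{x})\ \le\ \frac{k^2}{2}\cdot\frac{2}{\sqrt{2\pi}}\int_{1/R}^\infty Rz\,e^{-z^2/2}\,dz\ \le\ \frac{k^2}{2}\,e^{-1/(2R^2)}\ =\ \frac1{2m^2}.$$

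Apply Lemma A.2 at $(\mathbf{w},0)$ with perturbation $\mathbf{g}$, and at $(\mathbf{w}+\mathbf{g},3q)$ with perturbation $-\mathbf{g}$:

$$\mathcal{L}(\mathbf{w},\mathbf{x})-\xi(\mathbf{g},\mathbf{x})\ \le\ \mathcal{L}^{3q}(\mathbf{w}+\mathbf{g},\mathbf{x})\ \le\ \mathcal{L}^{6q}(\mathbf{w},\mathbf{x})+\xi(\mathbf{g},\mathbf{x}). \tag{3}$$

Take $\mathbb{E}_{\mathbf{g}}\mathbb{E}_{\mathbf{x}}$ of the left inequality and $\mathbb{E}_{\mathbf{g}}\mathbb{E}_S$ of the right one. By Lemma A.1 with $h=\mathcal{L}^{3q}$, with probability at least $1-\delta$, for all $\mathbf{w}$,

$$\mathbb{E}_{\mathbf{x}}\mathcal{L}(\mathbf{w},\mathbf{x})-\mathbb{E}_S\mathcal{L}^{6q}(\mathbf{w},\mathbf{x})\ \le\ \mathbb{E}_{\mathbf{g}}D(\mathbf{w}+\mathbf{g})+\frac1{m^2}\ \le\ \sqrt{\frac{72B+\ln(2/\delta)}{m}}+\frac1{m^2}. \tag{4}$$

Since $B>\frac13$ and $m\ge2$, we have $\ln2\le3B$ and $m^{-2}\le\sqrt{B/m}$. The right side of (4) is thus at most $(\sqrt{75}+1)\sqrt{(B+\ln(1/\delta))/m}$, and $\sqrt{75}+1<10$. ∎

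### A.3 Kernel features

The theorem holds with the same constant when the features lie in a separable Hilbert space. Normalize as above, fix an orthonormal basis, and apply Lemma A.1 on the span of the first $n$ basis vectors, for each $n$. Each of the resulting events has probability at least $1-\delta$. By the reverse Fatou lemma, with probability at least $1-\delta$ infinitely many of them occur.

Fix such an $S$ and any $\mathbf{w}$. Let $\mathbf{w}_n$ be the projection of $\mathbf{w}$ on the $n$th span, and let $\mathbf{g}$ be a standard Gaussian there. Lemma A.2 makes no use of the dimension, so (3) holds with $\mathbf{g}+\mathbf{w}_n-\mathbf{w}$ in place of $\mathbf{g}$. This replacement increases $\xi$ by at most $\frac12k^2\|\mathbf{w}_n-\mathbf{w}\|$. As $\|\mathbf{w}_n\|\le\|\mathbf{w}\|$, the final bound in (4) holds for infinitely many $n$ with an extra term $k^2\|\mathbf{w}_n-\mathbf{w}\|$, which tends to zero. ∎
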